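# Coverage accuracy of least-squares confidence sets for a jump in a smooth curve

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression curve with one jump, and with Hölder smoothness $s$ on either side of it, is observed with independent and identically distributed errors. The $n$ design points are regularly spaced, or are drawn from a density bounded above and below. Gijbels, Hall and Kneip (2004) showed that bootstrap intervals for the jump point have asymptotically correct coverage, but gave no rate. For any prescribed $\rho_n$ with $n^s\rho_n\to\infty$, we construct a randomised confidence set whose coverage error is $O(\rho_n)$. The bound is uniform over all error distributions, all jump sizes and all jump points bounded away from the ends of the design interval. Suppose, in addition, that the jump is fixed and nonzero and that the error distribution is continuous with zero mean. Then, with probability tending to 1, the set equals the randomised symmetric least-squares interval that would be used if the limit distribution were known. No procedure with this last property has uniform coverage error $O(n^{-s})$, even for standard normal errors. The construction is not tuned for small samples.

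*Keywords:* Bootstrap; change point; confidence set; coverage error; discontinuity; exchangeability; nonparametric regression

2020 Mathematics Subject Classification: Primary 62G15; Secondary 62G09, 62G20

## 1. Introduction

When a smooth response curve is interrupted by a jump, the position $x_0$ of the jump can be found to within a few spacings of the design points $X_1<\dots<X_n$. The remaining uncertainty is governed by a handful of observations, so it depends on the whole error distribution and on the size of the jump. In this paper we ask how accurately the level of a confidence set for $x_0$ can be controlled when neither these nor the curve is known.

Let $i_0$ be the index of the last design point not exceeding $x_0$. Gijbels, Hall and Kneip (2004), henceforth GHK, showed that the error of a local least-squares estimator of $i_0$ converges in law to the minimiser $M$ of a two-sided random walk. Their main result, Theorem 2, is that a residual bootstrap estimates this law consistently. It assumes a fixed jump, a curve with bounded derivative on either side, and absolutely continuous errors with more than two moments. The coverage error of the resulting intervals is shown only to be $o(1)$, and GHK point out that their method misses some second-order effects.

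There is an obstacle to obtaining high accuracy by estimating the law of $M$. That law depends on the jump size, which under smoothness $s$ cannot be estimated faster than $n^{-s/(2s+1)}$ (Stone (1980)). We therefore take another route. For each candidate value of $i_0$ we compute a least-squares statistic from the data around the candidate, and again from several control blocks. We arrange that, at the true index, these statistics are independent and identically distributed whenever the curve is a polynomial on each half of each block. The rank of the candidate's statistic is then almost exactly pivotal. Since the blocks can in effect be very short, the error comes close to $n^{-s}$.

Our results concern a single jump away from the boundary, independent and identically distributed errors, and either regular design or a design density bounded above and below. Theorem 1 shows that the method retains the first-order properties of GHK's bootstrap. It needs only a fixed nonzero jump, Hölder continuity of some order, and a continuous error distribution with zero mean. Theorem 2 shows that the coverage error exceeds $n^{-s}$ by at most an arbitrarily slowly diverging factor, uniformly in the error distribution and the jump size. Under GHK's own hypotheses this replaces $o(1)$ by nearly $n^{-1}$. Theorem 3 shows that the diverging factor cannot be removed by any method that agrees, to first order, with the symmetric least-squares interval.

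Resampling for change points has been studied by Antoch *et al.* (1995), Hušková and Kirch (2008), Seijo and Sen (2011) and Cho and Kirch (2022). The last of these treats several changes, fixed or shrinking, in a piecewise-constant mean. These papers establish first-order validity. For smooth curves, Loader (1996) gave confidence sets under Gaussian errors. The closest results with finite-sample guarantees are the conformal methods of Hore and Ramdas (2026a), (2026b). They allow arbitrary distributions, but need the data to be exchangeable on each side of the change, which excludes a trend. We know of no earlier determination of the attainable coverage error for a jump in a smooth curve. For regular parameters, questions of this type were studied by Hall and Jing (1995) and Calonico *et al.* (2022).

Several of our tools are borrowed. Calibration at control locations appears in Andrews (2003) and Ganong and Jäger (2018). Solving a linear system so that regression contrasts become exchangeable is an idea of Lei and Bickel (2021). Multiscale sign statistics were used for change points by Fryzlewicz (2021), and total variation bounds for departures from exchangeability by Barber *et al.* (2023). The lower bound is in the spirit of the bias–variance inequalities of Low (1995).

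Section 2 introduces the model and a point estimator, and Section 3 gives the confidence set. The theorems are stated in Section 4 and proved in Appendix A.

## 2. Point estimation

### 2.1. Model

We observe
$$
Y_i=g(X_i)+\varepsilon_i,\qquad 1\le i\le n,
$$
where the $\varepsilon_i$ are independent with common distribution $F$, and are independent of the design $X=(X_1,\dots,X_n)$. The curve equals $g_-$ on $[0,x_0]$ and $g_+$ on $(x_0,1]$. Put $\mu_\pm=g_\pm(x_0)$, $\delta=\mu_+-\mu_-$ and $i_0=\max\{i:X_i\le x_0\}$.

A set $\mathcal C$ of indices contains $i_0$ exactly when $\bigcup_{k\in\mathcal C}[X_k,X_{k+1})$ contains $x_0$. We shall therefore work with indices. We extend the errors to a doubly infinite independent sequence and write $\eta_j=\varepsilon_{i_0+j}$.

### 2.2. The limiting error and the ideal interval

Let $\sigma_j=1$ for $j\ge1$ and $\sigma_j=-1$ for $j\le0$. For a sequence $y$ and a real number $\Delta$, define $Q$ by
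$$
Q(0;y,\Delta)=0,\qquad Q(j;y,\Delta)-Q(j-1;y,\Delta)=2\Delta y_j+\Delta^2\sigma_j. \tag{1}
$$
If the curve is a step function with known levels, $Q(j;\eta,\delta)$ is the change in the residual sum of squares when the split is moved from $i_0$ to $i_0+j$.

Suppose that $\delta\neq0$ and that $F$ is continuous with zero mean. Then $Q(j;\eta,\delta)/|j|\to\delta^2$ as $|j|\to\infty$, and $Q(\cdot\,;\eta,\delta)$ has a unique minimiser $M$, both almost surely. This is the limit variable in GHK's Theorem 1.

A random walk with positive drift stays positive with positive probability. Hence either $M=0$ almost surely, or $\mathrm P(|M|=j)>0$ for every $j\ge0$; the second case occurs when $Q$ can take a downward step away from the origin. If $U_0$ is an independent uniform variable on $(0,1)$, there is therefore a unique $q$ with $\mathrm P(|M|+U_0\le q)=1-\alpha$. We call
$$
\mathcal C^\circ=\{k:\ |i_0+M-k|+U_0\le q\} \tag{2}
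$$
the *ideal interval*. It is the large-sample form of the symmetric bootstrap interval in GHK's Section 4.1, with the end points randomised so that the level $1-\alpha$ can be attained.

### 2.3. Contrasts that remove the trend

The method has two integer parameters, an order $d\ge1$ and a size $m\ge2$. Put
$$
\ell_*=\lceil(\log n)^3\rceil,\qquad \lambda_\ell=2\ell^{10},\qquad w_\ell=4d\lambda_\ell,\qquad W=w_{\ell_*}.
$$
The *scales* are the numbers $\ell=m,2m,4m,\dots$ that do not exceed $\ell_*$. We perturb the data slightly, setting
$$
Z_i=Y_i+\zeta_i/m,\qquad e_i=\varepsilon_i+\zeta_i/m,
$$
where the $\zeta_i$ are independent standard normal variables, independent of the data.

The *candidates* are the integers $k$ with $2(m+1)W\le k\le n-2W$. Given a candidate $k$, put $k_0=k$, and $k_r=(2r-1)W$ for $1\le r\le m$. Block $r$ consists of the indices in $(k_r-W,k_r+W]$. Blocks $1,\dots,m$ are the *controls*.

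Each block has a right *arm* $(X_{k_r+i},Z_{k_r+i})_{i=1}^W$ and a left arm $(X_{k_r+1-i},Z_{k_r+1-i})_{i=1}^W$. Label the arms $h=1,\dots,H$, where $H=2m+2$, and write a typical arm as $(x_i,z_i)_{i=1}^W$. The *raw contrasts* at scale $\ell$ are
$$
A_u=z_{2u-1}-z_{4\ell+2u-1},\qquad 1\le u\le\ell,
$$
together with, at the smallest scale $\ell=m$ only,
$$
R_j=z_j-m^{-1}\sum_{i=3m+1}^{4m}z_i,\qquad 1\le j\le3m .
$$
They annihilate constants, which is all that is needed when $d=1$.

For $d\ge2$ we adjust them so that they annihilate polynomials of degree less than $d$, *using the same coefficients in every arm*. Let $\Lambda$ be a raw contrast at scale $\ell$. Let $u$ be its subscript if it is one of the $A_u$, and let $u=1$ otherwise. For $1\le h'\le H$ and $1\le b\le d-1$, define a pair of positions in arm $h$ by
$$
\iota=2(d+b)\lambda_\ell+4(uH+h'),\qquad
\iota'=\begin{cases}\iota+\lambda_\ell&\text{if }h'=h,\\ \iota+2&\text{if }h'\ne h.\end{cases}
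$$
The *adjusted contrast* in arm $h$ is
$$
\tilde\Lambda=\Lambda+\sum_{h'=1}^H\sum_{b=1}^{d-1}\gamma_{h'b}\,(z_{\iota'}-z_{\iota}). \tag{3}
$$
The $H(d-1)$ coefficients $\gamma_{h'b}$ are determined by $H(d-1)$ linear equations: in each arm, $\tilde\Lambda$ must vanish when $z_i=x_i^p$, for $p=1,\dots,d-1$.

Scale $\ell$ is *active* for $k$ if, for each of its raw contrasts, this system is nonsingular and $\sum|\gamma_{h'b}|\le\ell^{-6}$. If the scale is not active, all its adjusted contrasts are set to zero in all arms. When $d=1$, every scale is active and $\tilde\Lambda=\Lambda$.

We have $4(uH+h')+2\le19\ell^2<\lambda_\ell$. So, within an arm, the positions $\iota,\iota'$ are distinct as $(u,h',b)$ varies, are even, and lie in $(2d\lambda_\ell,4d\lambda_\ell)$. They are not shared with another scale or with any raw contrast. The following properties therefore hold conditionally on the design.

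* **(P1)** The adjusted contrasts at scale $\ell$ use only the first $w_\ell$ points of an arm. They are unchanged if a polynomial in $x_i$ of degree less than $d$ is added to $z_i$.
* **(P2)** If $Z$ is replaced by $e$, the vectors of all adjusted contrasts from the $H$ arms are independent and identically distributed. Within an arm and a scale, $\tilde A_1,\dots,\tilde A_\ell$ are then independent and symmetric about zero.

### 2.4. Point estimation of $x_0$

As in GHK, a coarse localisation is followed by least squares.

**Step 1.** For $\ell_*\le t\le n-\ell_*$, let
$$
\Gamma(t)=\ell_*^{-1}\sum_{u=1}^{\ell_*}\operatorname{sgn}(Z_{t+u}-Z_{t+1-u}).
$$
A candidate $k$ is *screened out* if $|\Gamma(t)|>\ell_*^{-1/4}$ for some $t$ with $|t-k|\ge\ell_*$. A block *raises an alarm at scale $\ell$* if, in one of its two arms,
$$
\Big|\ell^{-1}\sum_{u=1}^\ell\operatorname{sgn}\tilde A_u\Big|>\ell^{-1/4}.
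$$
Let $\tilde k$ be the smallest candidate that is not screened out and whose own block raises no alarm. If there is none, choose $\tilde k$ arbitrarily.

**Step 2.** For a candidate $k$, estimate the jump from data outside all the blocks, by
$$
\hat\delta_k=W^{-1}\sum_{j=W+1}^{2W}(Z_{k+j}-Z_{k+1-j}).
$$
In block $r$, for $1\le j\le3m$, let $\hat\eta_j$ be $\tilde R_j$ from the right arm and let $\hat\eta_{1-j}$ be $\tilde R_j$ from the left arm. Let $\hat M_r(k)$ be the smallest minimiser of $Q(j;\hat\eta,\hat\delta_k)$ over $|j|\le3m$. The estimators of $i_0$ and $x_0$ are
$$
\hat\imath=\tilde k+\hat M_0(\tilde k),\qquad \hat x_0=\tfrac12(X_{\hat\imath}+X_{\hat\imath+1}).
$$

## 3. Interval estimation

### 3.1. Interval estimation for $x_0$

For $r\ge1$, $\hat M_r(k)$ is the error that least squares would make if a jump of size $\hat\delta_k$ were planted at $k_r$. The counterpart of GHK's bootstrap probabilities is therefore
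$$
\hat p_j=m^{-1}\#\{1\le r\le m:\ \hat M_r(\tilde k)=j\}.
$$
To obtain accurate coverage we use the same replicates, one candidate at a time. Let $U_0,\dots,U_m,U'$ be independent uniform variables on $(0,1)$, independent of everything else and common to all candidates.

**Part 1.** (*Scores.*) For $0\le r\le m$, put $T_r(k)=3m+1$ if block $r$ raises an alarm at some scale, and $T_r(k)=|\hat M_r(k)|$ otherwise. Put $V_r(k)=T_r(k)+U_r$.

**Part 2.** (*Ranking.*) Compute
$$
\Pi_k=\frac{U'+\#\{1\le r\le m:\ V_r(k)>V_0(k)\}}{m+1}.
$$

**Part 3.** (*Inversion.*) The confidence set is
$$
\mathcal C_\alpha=\{k:\ k\text{ is a candidate, is not screened out, and }\Pi_k>\alpha\}.
$$
It is empty if there are no candidates.

### 3.2. Choice of $m$ and $d$

The order $d$ should be an upper bound for the smoothness that one wishes to exploit. Neither the smoothness itself nor the Hölder constant need be known. The size $m$ must diverge for the set to approach (2), and the more slowly it does so the smaller is our bound on the coverage error.

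Very slow growth of $m$ is the reason for the alarms. The screen has negligible error probability, but it resolves the jump only to within $\ell_*$ indices, whereas least squares acts within $3m$ indices. The alarms fill this gap. Their error probabilities need not be negligible relative to $n^{-s}$, so they are included in the score and calibrated along with it.

The exponents in Section 2.3 were chosen to keep the proofs short. They make $W$ a high power of $\log n$, and we make no claim about performance at moderate sample sizes.

## 4. Summary of theoretical properties

We use the following conditions.

**Condition 1.** Either $X_i=(i-\vartheta)/n$ for some $\vartheta\in[0,1]$, or the $X_i$ are the order statistics of a random sample from a density $f$ on $[0,1]$ with $0<f_0\le f\le f_1<\infty$. In the first case put $f_0=f_1=1$.

**Condition 2.** The pair $(g,x_0)$ belongs to the class $\mathcal G(s,B,a)$, where $s,B>0$ and $0<a<\frac12$. This means that $a\le x_0\le1-a$ and that, with $s'$ the largest integer strictly less than $s$, the functions $g_-$ on $[0,x_0]$ and $g_+$ on $[x_0,1]$ satisfy
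$$
|g_\pm^{(j)}|\le B\quad(1\le j\le s'),\qquad |g_\pm^{(s')}(x)-g_\pm^{(s')}(y)|\le B|x-y|^{s-s'}.
$$

**Condition 3.** The order $d$ is fixed, and $m=m(n)$ satisfies $2\le m\le\log n$.

**Condition 4.** The curve, the jump point and $F$ do not depend on $n$; $\delta\ne0$; $F$ is continuous with zero mean; and $m\to\infty$.

We begin with first-order properties. No relation between $s$ and $d$ is needed here.

**Theorem 1.** *Assume Conditions 1–4. Then $\mathrm P(\hat\imath-i_0=M)\to1$, and*
$$
\sum_j\big|\hat p_j-\mathrm P(\hat\imath-i_0=j\mid X)\big|\to0\quad\text{in probability.} \tag{4}
$$
*Moreover, $\mathrm P(\mathcal C_\alpha=\mathcal C^\circ)\to1$ for each $\alpha\in(0,1)$.*

Result (4) is the conclusion of GHK's Theorem 2, for the present estimator and resampling scheme. It requires neither a second moment, nor an error density, nor a derivative of $g$ or $f$. Our main result describes the coverage, and does not use Condition 4.

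**Theorem 2.** *Assume Conditions 1–3, with $s\le d$. There is a constant $C$, depending only on $s,B,a,d,f_0$ and $f_1$, such that for every distribution $F$ on the real line and every $(g,x_0)\in\mathcal G(s,B,a)$,*
$$
\mathrm E\sup_{0<\alpha<1}\big|\mathrm P(i_0\in\mathcal C_\alpha\mid X)-(1-\alpha)\big|\le C\,m^{10s+7}\,n^{-s}. \tag{5}
$$
*In particular, the unconditional coverage error obeys the same bound.*

The errors may be discrete or have no mean, and the jump may be arbitrarily small. In such cases the set need not be short, but (5) still holds. A single choice of $d$ and $m$ serves all $s\le d$.

In a finite sample $\mathcal C_\alpha$ need not be an interval. The smallest interval containing it has coverage at least $1-\alpha-Cm^{10s+7}n^{-s}$, and it too equals $\mathcal C^\circ$ with probability tending to 1 under Conditions 1–4.

Next we show that a diverging factor in (5) is unavoidable. Put $\chi(j)=\mathrm P(j+U_0\le q)$, so that $\chi(|M|)$ is the probability, given the errors, that $\mathcal C^\circ$ covers $i_0$.

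**Theorem 3.** *Assume Condition 1 and standard normal errors. Fix $s,B,a,\alpha$, a point $x_0\in[a,1-a]$ and $\delta\ne0$. Let $\mathcal C_n$ be any confidence sets, possibly randomised, such that*
$$
\mathrm E\big|\mathrm P(i_0\in\mathcal C_n\mid X,Y)-\chi(|M|)\big|\to0 \tag{6}
$$
*when the curve is $g_0(x)=\delta\,\mathbf 1(x>x_0)$. Then*
$$
n^s\sup_{g:\,(g,x_0)\in\mathcal G(s,B,a)}\big|\mathrm P_g(i_0\in\mathcal C_n)-(1-\alpha)\big|\to\infty .
$$

Condition (6) holds whenever $\mathrm P(\mathcal C_n=\mathcal C^\circ)\to1$ under $g_0$. Together, the theorems identify the attainable rates.

**Corollary.** *Assume Condition 1, fix $s,B,a,\alpha$, and let $\rho_n>0$. The following statements are equivalent.*

*(i) $n^s\rho_n\to\infty$.*

*(ii) There are confidence sets whose coverage error is $O(\rho_n)$ uniformly over $\mathcal G(s,B,a)$ and over all $F$, and which equal $\mathcal C^\circ$ with probability tending to 1 for each fixed member of $\mathcal G(s,B,a)$ with $\delta\neq0$ and each continuous $F$ with zero mean.*

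The lower bound concerns only methods that satisfy (6). It says nothing about sets with a different first-order behaviour.

## Appendix A. Technical arguments

### A.1. Preliminaries

We write $c$ and $C$ for positive constants that may change from line to line. They depend only on $s,B,a,d,f_0,f_1$, and in Section A.2 also on $F$ and $\delta$. We assume throughout that $n$ is large. For Theorem 2, bounded values of $n$ are absorbed into $C$.

Outside an event of probability at most $Ce^{-cn}$, we have $cn\le i_0\le(1-c)n$. In Sections A.1–A.3 we condition on a value of $i_0$ in this range, and all bounds are uniform in that value. Every integer within $2W$ of $i_0$ is then a candidate, and the controls lie to the left of the jump.

For all admissible $i$, all $t>0$ and all integers $\lambda\ge1$,
$$
\mathrm P\{n(X_{i+1}-X_i)>t\}\le Ce^{-ct},\qquad
\mathrm P\{n(X_{i+\lambda}-X_i)\notin[c\lambda,C\lambda]\}\le Ce^{-c\lambda}. \tag{7}
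$$
This is trivial for regular design. For random design, the points on either side of $x_0$ are the order statistics of a sample of size $N\in[cn,n]$ from a density bounded above and below. Adjoin $x_0$ to each side. A run of $j$ spacings on one side is then within constant factors of a beta variable with parameters $j$ and $N+1-j$. A run that crosses $x_0$ splits into two such runs. Chernoff's bounds for the binomial distribution now give (7).

Let $\Omega_n$ be the event that no spacing exceeds $n^{-1/2}$. By (7), $\mathrm P(\Omega_n^c)\le Cne^{-c\sqrt n}$. Put
$$
\omega=B(4Wn^{-1/2})^{\min(s,1)},
$$
so that $\omega\le\ell_*^{-2}$ for large $n$. On $\Omega_n$, $g(X_i)$ varies by at most $\omega$ over any $4W$ consecutive indices on one side of the jump. It is also within $\omega$ of $\mu_-$ or $\mu_+$, according to the side, when $|i-i_0|\le3W$.

**Lemma 1.** *Let $\ell\ge m$, let $D_1,\dots,D_\ell$ be independent copies of $e_1-e_2$, and put $\Sigma(y)=\ell^{-1}\sum_u\operatorname{sgn}(D_u+y_u)$.*

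*(a) Let $K\ge0$ and $\ell^{3/4}\ge8+4K$. With probability at least $1-2e^{-\sqrt\ell/8}$, we have $|\Sigma(y)|\le\ell^{-1/4}$ simultaneously for all $y$ having at most $K$ coordinates of modulus greater than $4\ell^{-2}$.*

*(b) Let $\delta\ne0$. There is $\nu=\nu(F,\delta)>0$ such that, if $\ell^{-1/4}<\nu/2$, then with probability at least $1-2e^{-\nu^2\ell/8}$ we have $|\Sigma(y)|>\ell^{-1/4}$ simultaneously for all $y$ whose coordinates are all at least $|\delta|/2$, or all at most $-|\delta|/2$.*

*Proof.* The variable $D_u$ is symmetric, with density at most $m/(2\sqrt\pi)$. For $t>0$ we have $\mathrm E\operatorname{sgn}(D_u+t)=\mathrm P(|D_u|<t)$.

In (a),
$$
\Sigma(y)\le\ell^{-1}\sum_u\operatorname{sgn}(D_u+4\ell^{-2})+2K/\ell,
$$
and the right side has mean at most $(4+2K)/\ell\le\frac12\ell^{-1/4}$. Apply Hoeffding's inequality, and argue symmetrically for the lower bound.

In (b), take
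$$
\nu=\mathrm P(|\varepsilon_1-\varepsilon_2|<|\delta|/4)\,\mathrm P(|\zeta_1-\zeta_2|<|\delta|/4),
$$
which is positive for every $F$. Then $\mathrm E\operatorname{sgn}(D_u+|\delta|/2)\ge\nu$. Monotonicity in $y$, symmetry and Hoeffding's inequality complete the proof. ∎

**Lemma 2.** *Let $e=(e_1,\dots,e_N)$, $y\in\mathbb R^N$ and $\kappa=\frac12m\|y\|$. For a Borel set $S$, put $p=\mathrm P(e\in S)$ and $p'=\mathrm P(e+y\in S)$. Then*
$$
|p'-p|\le\min\big(2\kappa,\ 2\kappa\sqrt p+\kappa^2\big).
$$

*Proof.* Let $\varphi_y$ be the $N(y,m^{-2}I)$ density and let $S'=\{(t,v):t+v\in S\}$. Then $\sqrt{p'}$ and $\sqrt p$ are the norms of $\mathbf 1_{S'}\sqrt{\varphi_y(v)}$ and $\mathbf 1_{S'}\sqrt{\varphi_0(v)}$ in $L^2(F^{\otimes N}(\mathrm dt)\,\mathrm dv)$. By the triangle inequality,
$$
(\sqrt{p'}-\sqrt p)^2\le\int(\sqrt{\varphi_y}-\sqrt{\varphi_0})^2=2\big(1-e^{-m^2\|y\|^2/8}\big)\le\kappa^2.
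$$
Both bounds follow. ∎

### A.2. Proof of Theorem 1

We work on $\Omega_n$. Sums over $\ell$ run over the scales, all of which are at least $m$, and $m\to\infty$.

**Step 1: the adjustments exist and are small.** This step is empty if $d=1$.

Let $\mathcal D_\ell$ be the following event: within $2w_\ell$ indices of $i_0$, and within $w_\ell$ indices of each control centre, every spacing is at most $\ell/n$ and every run of $\lambda_\ell$ spacings has length in $[c\lambda_\ell/n,C\lambda_\ell/n]$. By (7),
$$
\sum_\ell\mathrm P(\mathcal D_\ell^c)\le C\sum_\ell mw_\ell e^{-c\ell}\to0 .
$$

We claim that, on $\mathcal D_\ell$, scale $\ell$ is active for every $k$ with $|k-i_0|\le4\ell$. In each arm put $t_i=n|x_i-x_1|/\lambda_\ell$, so that $t_i\le C$ for $i\le w_\ell$. Since (3) annihilates constants, we may replace powers of $x_i$ by powers of $t_i$ in the equations for $\gamma$. Group the equations by $h$ and the unknowns by $h'$.

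A diagonal block of the system has entries $t_{\iota+\lambda_\ell}^p-t_\iota^p$, for $1\le p,b\le d-1$. The $d-1$ intervals $[t_\iota,t_{\iota+\lambda_\ell}]$ have lengths at least $c$ and are separated by gaps of at least $c$. If a polynomial of degree less than $d$ takes equal values at the two ends of each of them, its derivative has $d-1$ zeros, and so the polynomial is constant. Hence the block is nonsingular. By compactness, its inverse is bounded by $C$.

Each entry outside the diagonal blocks is $O(\ell/\lambda_\ell)$, and a row has at most $Hd\le3d\ell$ entries. These entries therefore form a matrix whose maximum absolute row sum is $O(\ell^2/\lambda_\ell)$, which tends to zero. The right sides of the equations are $O(\ell^2/\lambda_\ell)$, because raw contrasts use only positions $i\le6\ell$, where $t_i\le6\ell^2/\lambda_\ell$. So the system is nonsingular, and
$$
\sum|\gamma_{h'b}|\le C\ell^3/\lambda_\ell\le\ell^{-6}.
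$$
This proves the claim.

Now consider the observations that can enter the sum in (3) at scale $\ell$, either in a control block or in the block of a candidate with $|k-i_0|\le4\ell$. There are at most $C\ell^3$ of them. By Markov's inequality, the probability that for some scale one of them has $|e_i|>\ell^4$ is at most $C\sum_\ell\ell^{-1}\to0$. The two members of each pair lie on the same side of the jump. Thus, with probability tending to 1, in all these blocks and whenever scale $\ell$ is active,
$$
|\tilde\Lambda-\Lambda|\le\ell^{-6}(2\ell^4+\omega)\le3\ell^{-2}. \tag{8}
$$
For the controls, (8) holds simultaneously for all candidates.

**Step 2: alarms and screening.** Fix $K\ge0$. We show that the following statements hold with probability tending to 1.

1. No control raises an alarm, for any candidate.
2. No $k$ with $|k-i_0|\le K$ is screened out or has an alarm in its own block.
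3. Every candidate with $|k-i_0|\ge\ell_*$ is screened out.
4. Every $k$ with $2m\le|k-i_0|<\ell_*$ has an alarm in its own block.

In a control arm, at an active scale, (8) gives $\tilde A_u=D_u+y_u$. Here $D_u$ is the noise part of $A_u$, which does not depend on $k$, and $|y_u|\le3\ell^{-2}+\omega\le4\ell^{-2}$. Inactive scales raise no alarm. By Lemma 1(a), the probability that (8) holds and statement 1 fails is at most $4m\sum_\ell e^{-\sqrt\ell/8}\to0$.

For statement 2, at most $K$ of the differences in any relevant sign statistic straddle the jump. Lemma 1(a) therefore bounds the corresponding probability by
$$
4(2K+1)\sum_\ell e^{-\sqrt\ell/8}+2ne^{-\sqrt{\ell_*}/8}\to0 .
$$

Statement 3 follows by applying Lemma 1(b) to $\Gamma(i_0)$.

For statement 4, choose a scale with $2\ell\le|k-i_0|\le4\ell$. It is active by Step 1. In the arm that points towards the jump, every $A_u$ straddles the jump. Hence $\tilde A_u=D_u+y_u$, where the $y_u$ are all within $3\ell^{-2}+2\omega$ of $\delta$, or all within that distance of $-\delta$. Lemma 1(b) and a union bound give a failure probability of at most $C\sum_\ell\ell e^{-\nu^2\ell/8}\to0$.

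**Step 3: least squares.** In this step, $o_P(1)$ terms are uniform over $|k-i_0|<2m$ and over $-3m<j\le3m$.

By the strong law, applied separately to $\varepsilon$ and $\zeta$, the largest absolute sum of consecutive $e_i$ within $6N$ indices of $i_0$ is $o_P(N)$ as $N\to\infty$. Taking $N=W$ gives $\hat\delta_k=\delta+o_P(1)$. Taking $N=m$ shows that the averages subtracted in $R_j$, in the two arms of block 0, equal $\mu_\pm+o_P(1)$. Scale $m$ is active and (8) applies. So in block 0, with $i=k+j-i_0$,
$$
\hat\eta_j=\eta_i+\zeta_{i_0+i}/m+\tfrac12\delta(\sigma_i-\sigma_j)+o_P(1).
$$
It follows that
$$
2\hat\delta_k\hat\eta_j+\hat\delta_k^2\sigma_j=2\delta\eta_i+\delta^2\sigma_i+o_P(1)\,(1+|\eta_i|+|\zeta_{i_0+i}|). \tag{9}
$$
By (1), this compares the increments of the empirical criterion with those of $Q(\cdot\,;\eta,\delta)$.

Uniqueness of $M$ and the strong law give, almost surely,
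$$
\inf_{i\ne M}\frac{Q(i;\eta,\delta)-Q(M;\eta,\delta)}{|i-M|}>0,\qquad
\sup_{N\ge1}\frac1N\sum_{|i-M|\le N}(1+|\eta_i|+|\zeta_{i_0+i}|)<\infty .
$$
The laws of these two variables do not depend on $n$. Also, $i_0+M$ lies in the search range $[k-3m,k+3m]$ when $|M|\le m$. Summing (9) outwards from $i=M$, we conclude that, with probability tending to 1,
$$
k+\hat M_0(k)=i_0+M\quad\text{for all }|k-i_0|<2m. \tag{10}
$$

For $r\ge1$, let $M_r$ minimise $Q(j;(\varepsilon_{k_r+i})_i,\delta)$ over $|j|\le3m$. The $M_r$ are independent and identically distributed, and their law converges in total variation to that of $M$. In control $r$ we have $\hat\eta_j=\varepsilon_{k_r+j}+\zeta_{k_r+j}/m+o_P(1)$, with a bound on the remainder whose law does not depend on $r$. The argument for (10) therefore gives
$$
\max_{1\le r\le m}\mathrm P\{\hat M_r(k)\ne M_r\text{ for some }|k-i_0|<2m\}\to0. \tag{11}
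$$
By Markov's inequality, the proportion of controls for which the event in (11) occurs is $o_P(1)$.

**Step 4: conclusion.** By Step 2, $|\tilde k-i_0|<2m$ with probability tending to 1. So (10) gives $\mathrm P(\hat\imath-i_0=M)\to1$. By (11) and the law of large numbers, $\hat p_j\to\mathrm P(M=j)$ in probability for each $j$. Scheffé's lemma upgrades this to convergence in total variation. Since $M$ is independent of the design, (4) follows.

By statements 1, 3 and 4, each candidate with $|k-i_0|\ge2m$ is screened out or has $\Pi_k\le1/(m+1)<\alpha$.

For the other candidates, put $G(t)=\mathrm P(|M|+U_0>t)$. Statement 1, (11) and the Dvoretzky–Kiefer–Wolfowitz inequality give
$$
\max_{|k-i_0|<2m}|\Pi_k-G(V_0(k))|\to0\quad\text{in probability.}
$$
The function $G$ is monotone and equals $\alpha$ only at $q$, so $\inf_{j\ge0}|G(j+U_0)-\alpha|>0$ almost surely, the infimum being over integers. Hence, with probability tending to 1, $\Pi_k>\alpha$ is equivalent to $V_0(k)\le q$ for all these $k$.

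On the event (10), with $|M|\le m$, we have $V_0(k)\ge|i_0+M-k|+U_0$, with equality when block 0 raises no alarm. This gives $\mathcal C_\alpha\subseteq\mathcal C^\circ$. Statement 2 gives the reverse inclusion when $|M|+q\le K$. Letting $n\to\infty$ and then $K\to\infty$ completes the proof. ∎

### A.3. Proof of Theorem 2

Condition on a design in $\Omega_n$, and take $k=i_0$. Each window that could screen out $i_0$ lies on one side of the jump. By Lemma 1(a) with $K=0$,
$$
\mathrm P(i_0\text{ is screened out}\mid X)\le2n\exp\{-(\log n)^{3/2}/8\}\le Cn^{-s}. \tag{12}
$$

The estimator $\hat\delta_{i_0}$ uses no observation from any block, so we may condition on its value as well. The scores $T_r=T_r(i_0)$, $0\le r\le m$, are then independent. Let $T_r^0$ be the score obtained when $Z$ is replaced by $e$ in the blocks, with the same value of $\hat\delta_{i_0}$.

By (P2), the $T_r^0$ are independent and identically distributed. With these scores the rank of $V_0$ would be uniform, and so $\Pi_{i_0}$ would be exactly uniform on $(0,1)$. Therefore the conditional probability that $\Pi_{i_0}>\alpha$ differs from $1-\alpha$ by at most
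$$
\sum_{r=0}^m d_{\mathrm{TV}}(T_r,T_r^0), \tag{13}
$$
where $d_{\mathrm{TV}}$ is the total variation distance between the conditional laws.

Fix $r$. Each arm lies on one side of the jump. By Taylor's theorem, on the first $w_\ell$ points of an arm $g$ is within $B|x_{w_\ell}-x_1|^s$ of a polynomial of degree $s'\le d-1$. By (P1), these polynomials can be subtracted without affecting any event determined by the adjusted contrasts at scales up to $\ell$. Lemma 2 thus applies to every such event, with
$$
\kappa_{r\ell}=\tfrac12\,mB\,w_\ell^{1/2}\sum|x_{w_\ell}-x_1|^s,
$$
the sum being over the two arms of block $r$.

Let $S\subseteq\{0,\dots,3m\}$. Let $E_\ell$ be the event that $|\hat M_r|\in S$ and that $\ell$ is the smallest scale at which block $r$ raises an alarm. Then
$$
\mathbf 1(T_r\in S)=\mathbf 1(|\hat M_r|\in S)-\sum_\ell\mathbf 1(E_\ell).
$$
The first event on the right is determined by the contrasts at scale $m$, and $E_\ell$ by those at scales up to $\ell$. When $Z$ is replaced by $e$, (P2) and Hoeffding's inequality show that $E_\ell$ has probability at most $4e^{-\sqrt\ell/2}$.

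Apply the first bound of Lemma 2 to the first event, and the second bound to each $E_\ell$. Sets that contain $3m+1$ are handled by taking complements. We obtain
$$
d_{\mathrm{TV}}(T_r,T_r^0)\le2\kappa_{rm}+\sum_\ell\big(4\kappa_{r\ell}\,e^{-\sqrt\ell/4}+\kappa_{r\ell}^2\big). \tag{14}
$$
This bound does not involve $F$, $\alpha$ or the value of $\hat\delta_{i_0}$.

By (7), together with Minkowski's and Jensen's inequalities, $\mathrm E|x_w-x_1|^p\le C(w/n)^p$ for $p=s$ and $p=2s$. Hence
$$
\mathrm E\kappa_{r\ell}\le Cm\,w_\ell^{s+1/2}n^{-s},\qquad \mathrm E\kappa_{r\ell}^2\le Cm^2w_\ell^{2s+1}n^{-2s}.
$$
Now $w_m=8dm^{10}$, and $\sum_\ell w_\ell^{s+1/2}e^{-\sqrt\ell/4}\le C$. Also $\sum_\ell m^2w_\ell^{2s+1}\le Cn^s$, since $m$ and $W$ are bounded by powers of $\log n$. So the right side of (14) has mean at most $Cm^{10s+6}n^{-s}$.

Summing over $r$ in (13), and adding (12) and the exponentially small probability of the excluded designs, gives (5). ∎

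### A.4. Proofs of Theorem 3 and the corollary

By a change of sign we may assume that $\delta>0$. Put $\tau_j=\mathrm E\{\chi(|M|)\eta_j\}$ for $j\ge1$. We first show that
$$
\tau_j\ge0\ \text{ for all }j,\qquad \tau_1>0. \tag{15}
$$

The map $(\eta_i)\mapsto(-\eta_{1-i})$ preserves the law of the errors and sends $M$ to $-M$. So $2\tau_j=\mathrm E\{\chi(|M|)\xi_j\}$, where $\xi_j=\eta_j-\eta_{1-j}$. The variable $\xi_j$ has zero mean and is independent of $\eta_j+\eta_{1-j}$ and of the other errors. Hold these fixed.

Increasing $\xi_j$ by $t$ adds $\delta t$ to $Q(i;\eta,\delta)$ for all $|i|\ge j$, and leaves the other values unchanged. Thus $|M|$ is nonincreasing in $\xi_j$, and $\chi(|M|)$ is nondecreasing. This proves that $\tau_j\ge0$.

For $j=1$, let $M'$ minimise $Q(i;\eta,\delta)$ over $i\ne0$; it does not depend on $\xi_1$. Then $\chi(|M|)$ equals $\chi(0)>0$ for large $\xi_1$, and equals $\chi(|M'|)$ for very negative $\xi_1$. The latter value is zero with positive probability, since $|M|$ is unbounded for normal errors. So $\tau_1>0$, and (15) is proved.

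Let $\psi$ be an infinitely differentiable function with $0\le\psi\le1$, equal to 1 on $(-\infty,\frac12]$ and to 0 on $[1,\infty)$. Fix a large $K$, and put
$$
g_1(x)=g_0(x)+\theta\,\psi\{n(x-x_0)/K\}\,\mathbf 1(x>x_0),\qquad \theta=\theta_0(K/n)^s .
$$
For a sufficiently small $\theta_0>0$, depending only on $s$, $B$ and $\psi$, we have $(g_1,x_0)\in\mathcal G(s,B,a)$ whenever $n\ge K$. The index $i_0$ is the same function of the design under $g_0$ and $g_1$.

Put $v_j=\psi\{n(X_{i_0+j}-x_0)/K\}$ for $1\le j\le n-i_0$, and $v_j=0$ for larger $j$. Put $\xi=\sum_jv_j\eta_j$. Then
$$
\mathrm E\xi^2=\mathrm E\|v\|^2\le f_1K+1,
$$
and $\mathrm P(v_1=1)\ge\frac12$ for all large $K$ and $n$.

The likelihood ratio of $g_1$ to $g_0$ is $L=\exp(\theta\xi-\frac12\theta^2\|v\|^2)$. With $t=\theta\|v\|$, we have under $g_0$
$$
\mathrm E(|L-1-\theta\xi|\mid X)\le3t^2 .
$$
Indeed, for $t\le1$ the conditional second moment is $e^{t^2}-1-t^2\le t^4$, and for $t>1$ the conditional first moment is at most $2+t$.

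Write $\pi_n=\mathrm P(i_0\in\mathcal C_n\mid X,Y)$, a function of the data with values in $[0,1]$. Taking expectations under $g_0$, with $K$ fixed,
$$
\theta^{-1}\{\mathrm P_{g_1}(i_0\in\mathcal C_n)-\mathrm P_{g_0}(i_0\in\mathcal C_n)\}
=\mathrm E(\pi_n\xi)+O(\theta)=\mathrm E\{\chi(|M|)\xi\}+o(1).
$$
The last step uses (6) and the Cauchy–Schwarz inequality. Since $\eta$ is independent of the design, (15) gives
$$
\mathrm E\{\chi(|M|)\xi\}=\sum_j\tau_j\,\mathrm Ev_j\ge\tfrac12\tau_1 .
$$
At least one of the two coverage probabilities differs from $1-\alpha$ by half their difference or more. Hence
$$
\liminf_{n\to\infty}\,n^s\sup_g|\mathrm P_g(i_0\in\mathcal C_n)-(1-\alpha)|\ge\tfrac14\tau_1\theta_0K^s .
$$
Letting $K\to\infty$ proves Theorem 3.

For the corollary, (ii) implies (6), and so implies (i) by Theorem 3. Conversely, given (i), take $d=\lceil s\rceil$ and
$$
m=\max\big[2,\ \big\lfloor\min\{\log n,\ (n^s\rho_n)^{1/(10s+7)}\}\big\rfloor\big].
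$$
Then $m\to\infty$ and $m^{10s+7}n^{-s}=O(\rho_n)$, so Theorems 1 and 2 give (ii). ∎
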